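# Safe Control with General Magnitude Limits: Matching Shapes Suffice for All Dissipative Linear Systems Only in the Plane or for Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter can protect an inverter from overcurrent only if its safety and stability constraints can be met together. Joswig-Jones and Zhang showed that they can for a dissipative linear system with a Euclidean current limit. They attributed this to the barrier and Lyapunov functions having level sets of the same shape. Limits on several inverters, or on individual phases, are not Euclidean, so we ask for which shapes this explanation holds.

We answer this when both functions are given by norms. The filter is feasible for all dissipative linear systems and all admissible setpoints exactly when the shapes match and either the state has dimension at most two or the safe set is an ellipsoid. For every other safe set, some controllable dissipative system has no safe linear feedback at a setpoint that can be taken arbitrarily small. For identical *RL* branches with matching shapes and barrier gain at least $R/L$, the filter is feasible for all rotation-invariant limits and all input matrices exactly when $(X/R)^2\le(\sqrt5-1)/2$.

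**Keywords:** current limits, safety filter, control barrier function, linear feedback, characterization of ellipsoids

## 1. Introduction

The semiconductor switches of an inverter tolerate little overcurrent, so a controller has to respect a current limit during transients as well as in steady state. One way to do this is to pass a nominal input through a safety filter. The filter imposes a control barrier function (CBF) constraint for safety and a control Lyapunov function (CLF) constraint for stability [1]. Barrier methods for inverters have been developed in [2]–[5].

Such a filter is defined only where its two constraints are compatible. Joswig-Jones and Zhang [2] address this for the Euclidean limit when $A+A^\top\prec0$, by constructing a safe and stable linear feedback for a scalar input. Their explanation is geometric: the level sets of the CLF are scaled and translated copies of the safe set. That explanation makes sense for any norm, and other norms arise quickly. The safe set of two inverters, for example, is a product of discs.

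Other work on compatibility mostly concerns one given system. Tests based on Farkas' lemma are given in [6], and the single-input case is studied in [7]. Converse theorems [8], [9] construct certificates from safe stabilizability or compatibility assumptions, without prescribing the shape of the CLF. For linear systems with affine constraints, [10] studies filter feasibility, and [11] characterizes the stabilizing linear gains that satisfy high-order CBF constraints globally. Safe tracking with nonlinear, setpoint-dependent controllers is classical [12], [13]. These results do not determine which safe sets carry a guarantee like that of [2].

In this work we determine those sets among all norm balls, with no smoothness assumption. Matching shapes turn out to be necessary for feasibility over all dissipative systems. They are sufficient for every planar norm and every ellipsoid, where a single linear gain serves all setpoints for any number of inputs. They are insufficient for every other norm. The counterexamples also exclude every controller that uses only the tracking error and the steady-state input, even a nonlinear or dynamic one. We then show that the failure occurs for the *RL* dynamics themselves, and find the sharp $X/R$ threshold for the filter.

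Our negative result for general systems rests on Kakutani's characterization of Euclidean spaces [14]. See [15] for a local version of that theorem and [16] for another recent characterization of ellipsoids. Our positive result extends the feedback construction of [2].

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 prove the two theorems. Section 6 works out the consequences for two inverters, and Section 7 concludes.

## 2. System Model and Control Objective

### 2.1. Linear System and Inverter Model

We consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with unconstrained input. The safe set is the unit ball $\mathcal S=\{x:\|x\|\le1\}$ of an arbitrary norm. It is an *ellipsoid* if the norm comes from an inner product. By the Jordan–von Neumann theorem [17], this is equivalent to the parallelogram law. A *setpoint* is a point $x^*\in\mathcal S$ together with an input $u^*$ such that $Ax^*+Bu^*=0$.

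A linear functional $\phi$ *norms* a vector $z\ne0$ if $\phi(z)=\|\phi\|_*\|z\|$, where $\|\cdot\|_*$ is the dual norm. For $x\neq0$, the subdifferential of the norm is
$$J(x)=\{f:\|f\|_*=1,\ f(x)=\|x\|\}.$$
By convention $J(0)=\{0\}$. We call $A$ *dissipative* if $f(Ax)<0$ for all $x\ne0$ and $f\in J(x)$. By compactness there is then a $\mu>0$ with
$$f(Ax)\le-\mu\|x\|\qquad\text{for all } x \text{ and } f\in J(x). \tag{2}$$
Dissipative matrices are therefore invertible and form an open set. For the Euclidean norm the condition is $A+A^\top\prec0$, as in [2].

In complex notation, with current in units of its limit, the small-angle inverter model of [2] is $L\dot x=-Zx+jEu$. Here $Z=R+jX$, $X=\omega L$, the constant $E$ is the scaled voltage magnitude, and $u$ is the voltage angle. We take $R,L,\omega>0$. For $p$ phasor currents in identical branches this becomes
$$x\in\mathbb C^p=\mathbb R^{2p},\qquad Ax=-(Z/L)\,x, \tag{3}$$
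with a real-linear input map $B$. A *phasor norm* is a norm with $\|e^{j\psi}x\|=\|x\|$ for all real $\psi$. Two examples are
$$\max(|x_1|,|x_2|)\qquad\text{and}\qquad\max_{k=0,1,2}|x_1+e^{2\pi jk/3}x_2|.$$
The first limits two inverters separately. The second limits the three phase amplitudes produced by positive- and negative-sequence currents. Neither unit ball is an ellipsoid. We will see in Section 5 that (3) is dissipative for every phasor norm.

### 2.2. Safety and Feedback

A controller is *safe for $x^*$* if, from every $x(0)\in\mathcal S$, the closed loop has a solution and every solution stays in $\mathcal S$. Inputs are assumed locally integrable.

An *error feedback* is a causal rule that computes $\tilde u=u-u^*$ from the history of $\tilde x=x-x^*$. It may be nonlinear, time-varying or dynamic, but neither the rule nor its initial internal state may depend on the setpoint. Since $\dot{\tilde x}=A\tilde x+B\tilde u$, its error trajectories are the same for all setpoints. A *linear feedback* is the special case $\tilde u=-K\tilde x$.

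A linear feedback is safe for $x^*$ exactly when $Tx+(I-T)x^*\in\mathcal S$ for all $x\in\mathcal S$ and all $T=e^{(A-BK)t}$, $t\ge0$. Since $\mathcal S$ is convex and symmetric, so is the set of such $x^*$. Hence
$$\text{a linear feedback that is safe for } x^* \text{ is safe for } sx^* \text{ whenever } |s|\le1. \tag{4}$$

## 3. Safety Filter for Norm Limits

### 3.1. Safety Filter Formulation

Let $h(x)=1-\|x\|^2$ and $V(x)=\|x-x^*\|_\circ^2$, where $\|\cdot\|_\circ$ is a second norm with subdifferential $J_\circ$. For $\alpha>0$, the filter is
$$
\begin{aligned}
\min_u\quad&\|u-u_{\rm nom}(x)\|_2^2\\
\text{s.t.}\quad&2\|x\|\,f(Ax+Bu)\le\alpha h(x)&&\text{for all }f\in J(x),&&\text{(CBF)}\\
&g(Ax+Bu)\le0&&\text{for all }g\in J_\circ(x-x^*).&&\text{(CLF)}
\end{aligned}
$$
The constraints say that $\dot h\ge-\alpha h$ and $\dot V\le0$, with one-sided derivatives. For Euclidean norms this is the filter of [2]. We call the filter *feasible* if the constraints have a solution at every $x\in\mathcal S$.

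No general guarantee is possible unless the shapes match.

**Proposition 1.** *Fix $\alpha>0$, and suppose $\|\cdot\|_\circ$ is not a multiple of $\|\cdot\|$. Then the filter is infeasible for some setpoint of a single-input system with $A=-kI$, $k>0$. This $A$ is dissipative for both norms.*

*Proof.* The function $\log\|\cdot\|-\log\|\cdot\|_\circ$ is locally Lipschitz and nonconstant on the connected set $\mathbb R^n\setminus\{0\}$. So there is an $x$ at which both logarithms are differentiable, with derivatives $f\ne g$ respectively. By homogeneity we may take $\|x\|=1/4$, and $f(x)=g(x)=1$. Thus $f$ and $g$ are linearly independent, and some $d$ has $f(d)=1$ and $g(d)=0$.

For small $t>0$ put $w=x+td$ and $B=x^*=x+w$, with $u^*=k$. Let $g_t$ be a positive multiple of an element of $J_\circ(w)$, scaled so that $g_t(x)=1$. Since $g_t\to g$ as $t\to0$, we can fix $t$ so that $x^*\in\mathcal S$ and
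$$0<g_t(x^*)=2+t\,g_t(d)<2+t=f(x^*).$$
Because $x-x^*=-w$, (CLF) at $x$ requires $u\ge k/g_t(x^*)$. Then $f(Ax+Bu)\ge k\,(f(x^*)/g_t(x^*)-1)$, which violates (CBF) for large $k$. ∎

From now on the shapes match: $\|\cdot\|_\circ=\|\cdot\|$.

### 3.2. Safety Filter Feasibility

We call a setpoint $x^*$ *obstructed* if all of the following hold:

1. The filter constraints have no solution at some $x\in\partial\mathcal S$, whatever the value of $\alpha$.
2. No linear feedback is safe for $x^*$.
3. No error feedback is safe for both $0$ and $x^*$.

**Theorem 1.** *Fix a norm on $\mathbb R^n$ and $\alpha>0$. The following are equivalent.*

*(a) $n\le2$ or $\mathcal S$ is an ellipsoid.*

*(b) The filter is feasible for every dissipative $A$, every $B$ and every setpoint.*

*(c) For every dissipative $A$, every $B$ and every setpoint, some linear feedback is safe.*

*(d) For every dissipative $A$ and every $B$, some error feedback is safe for all setpoints.*

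*If (a) holds, then each such $(A,B)$ has one gain $K$ that satisfies (CBF) and (CLF) on $\mathcal S$ for all setpoints and gives $x(t)\to x^*$ exponentially.*

*If (a) fails, then for every $\varepsilon>0$ and $1\le m<n$ there is a controllable pair $(A,B)$, with $A$ dissipative and $\operatorname{rank}B=m$, that has an obstructed setpoint with $\|x^*\|<\varepsilon$.*

Thus one missing input is enough to cause a conflict, and the setpoint need not be near the limit. The systems that prove this are built from the norm. The next theorem shows what happens when $A$ is instead the *RL* matrix. Let
$$\gamma=\sqrt{\tfrac{\sqrt5-1}{2}}\approx0.786 .$$

**Theorem 2.** *Let $A$ be given by (3).*

*(a) If $X/R\le\gamma$ and $\alpha\ge R/L$, the filter is feasible for every $p$, every phasor norm, every $B$ and every setpoint.*

*(b) If $X/R>\gamma$, the filter is infeasible, for every $\alpha$, for two inverters with a common angle input, the limit $\max(|x_1|,|x_2|)\le1$, and a setpoint on that limit.*

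*(c) Fix $\varepsilon>0$ and a phasor norm whose unit ball is not an ellipsoid. For all sufficiently large $X/R$, some single-input $B$ has an obstructed setpoint with $\|x^*\|<\varepsilon$.*

An obstructed setpoint can still be reached safely by a controller that makes further use of $x^*$, as in [12], [13]. For example, take the ramp $u=\tau(t)u^*$ with $\tau=1-e^{-\mu t/2}$. By (2), the quantity $d=\|x-\tau x^*\|$ satisfies $\dot d\le-\mu d+\dot\tau$ almost everywhere. Hence $d\le1-\tau$ and $\|x\|\le1$. The negative results concern the filter and error feedback specifically.

## 4. Proof of Theorem 1

We use three lemmas. Square brackets denote line segments, of vectors or of functionals.

**Lemma 1 (One safe and stable gain).** *Suppose $n\le2$ or $\mathcal S$ is an ellipsoid. For every dissipative $A$, every $B$ and every $\alpha>0$, there is a $K$ such that $N=A-BK$ is dissipative and*
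$$2\|x\|\,f(N(x-x^*))\le\alpha h(x) \tag{5}$$
*for all setpoints $x^*$, all $x\in\mathcal S$ and all $f\in J(x)$.*

**Lemma 2 (Certificate of obstruction).** *Let $A$ be dissipative, and let $x,y$ be unit vectors with $\|x-y\|\le1$. Suppose that $f\in J(x)$, $g\in J(y)$ and $\phi\in[f,g]$ satisfy*
$$\phi(Ax)>0,\qquad\phi(Ay)>0. \tag{6}$$
*Then $x^*=x-y$ is nonzero, and for every $1\le m<n$ there is a $B$ of rank $m$ for which $x^*$ is an obstructed setpoint.*

**Lemma 3 (A characterization of ellipsoids).** *Let $n\ge3$ and $0<\varepsilon<1$. Suppose that, whenever $x,y$ are unit vectors with $\|x-y\|<\varepsilon$, $f\in J(x)$ and $g\in J(y)$, every $\phi\in[f,g]$ norms a point of $[x,y]$. Then $\mathcal S$ is an ellipsoid.*

These lemmas give Theorem 1 as follows. Suppose (a) holds, and take $K$ from Lemma 1. Inequality (5) is (CBF). Dissipativity of $N$ gives (CLF) and exponential convergence. On $\partial\mathcal S$, (5) says that the closed-loop vector field lies in the tangent cone of $\mathcal S$, so $\mathcal S$ is invariant by Nagumo's theorem [18]. This proves (b), (c) and (d).

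Suppose (a) fails, and assume without loss of generality that $\varepsilon<1$. By Lemma 3 there are unit vectors $x,y$ with $\|x-y\|<\varepsilon$, functionals $f\in J(x)$ and $g\in J(y)$, and a $\phi\in[f,g]$ that norms no point of $[x,y]$. In particular $x\ne y$. Both $\phi(x)$ and $\phi(y)$ exceed $1-\varepsilon>0$.

Put $\hat\phi=\phi/\|\phi\|_*$. Every point $z$ of the segment $[x/\hat\phi(x),\,y/\hat\phi(y)]$ satisfies $1=\hat\phi(z)<\|z\|$. Strictly separating this segment from $\mathcal S$ gives a functional $\ell$ with
$$\|\ell\|_*=1,\qquad \ell(x)>\hat\phi(x),\qquad \ell(y)>\hat\phi(y).$$
Choose a unit vector $a$ with $\hat\phi(a)=1$, and for $\eta>0$ define
$$Az=\ell(z)\,a-(1+\eta)z.$$
This $A$ satisfies (2) with $\mu=\eta$. Also $\hat\phi(Az)=\ell(z)-(1+\eta)\hat\phi(z)$, so (6) holds when $\eta$ is small.

Dissipativity and (6) are open conditions on $A$. The matrices for which $x^*=x-y$ is a cyclic vector are dense, since they form the complement of the zero set of a nonzero polynomial. After a small perturbation of $A$, the pair $(A,Ax^*)$ is therefore controllable. Lemma 2 now gives $B$, and $(A,B)$ is controllable because the range of $B$ contains $Ax^*$. The obstructed setpoint refutes (b), (c) and (d). ∎

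### 4.1. Proof of Lemma 1

Let $U=\{x:Ax\in\operatorname{range}B\}$ be the space of equilibria. Then $\operatorname{range}B=AU$, and a matrix $N$ has the form $A-BK$ exactly when $N-A$ has range in $AU$.

*Ellipsoids.* After a change of coordinates the norm is Euclidean. Since $z^\top Az<0$ for $0\ne z\in U$, we have $\mathbb R^n=AU\oplus U^\perp$. Let $Q$ be the projection onto $AU$ along $U^\perp$, and set
$$N=(I-Q)A-\kappa Q,\qquad 0<\kappa\le\min\Big(\alpha,\ \frac{2\mu}{1+\|Q\|^2}\Big).$$
For a scalar input this is the closed loop constructed in [2]. For $r\in U$ we have $r^\top Q=r^\top$, and so $r^\top N=-\kappa r^\top$.

Write $y=y_1+y_2$ with $y_1\in U$ and $y_2\in U^\perp$. The vector $(I-Q)Ay$ lies in $U^\perp$ and equals $A(y-w)$ for some $w\in U$. Hence
$$y^\top(I-Q)Ay=(y-w)^\top A(y-w)\le-\mu\|y_2\|^2.$$
Also
$$2y^\top Qy=2\|y_1\|^2+2y_2^\top Qy_1\ge\|y_1\|^2-\|Q\|^2\|y_2\|^2.$$
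Together these give $2y^\top Ny\le-\kappa\|y\|^2$, so $N$ is dissipative. With $y=x-x^*$ and $x\in\mathcal S$,
$$2x^\top Ny\le-\kappa\|y\|^2-2\kappa\,(x^*)^\top y=\kappa(\|x^*\|^2-\|x\|^2)\le\alpha h(x).$$
This is (5). The case $n=1$ is included here.

*Planar norms.* Since $2s(1-s)\le1-s^2$, it suffices to find a dissipative $N$ with
$$f(N(x-x^*))\le\alpha(1-\|x\|)\qquad\text{for } x\in\mathcal S,\ f\in J(x). \tag{7}$$
If $U=\{0\}$, take $N=A$. If $U=\mathbb R^2$, take $N=-\alpha I$. Otherwise $U=\mathbb Rr$ with $\|r\|=1$. Choose $\ell\in J(r)$ and put $b=Ar/\ell(Ar)$, so that $\ell(b)=1$ and $AU=\mathbb Rb$. Regarding $\ell$ as a row vector, set
$$N_0=(I-b\ell)A,\qquad N=N_0-\kappa\,b\ell.$$
Since $N_0r=0$, $\ell N_0=0$ and $n=2$, we have $N_0=-c(I-r\ell)$ for a scalar $c$. For a unit vector $z$ and $f\in J(z)$, it follows that
$$f(N_0z)=-c\Delta,\qquad\text{where}\quad\Delta=1-f(r)\ell(z)\ge1-|\ell(z)|\ge0.$$
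There is such a pair $(z,f)$ with $f(b)=0$, and for that pair $f(N_0z)=f(Az)<0$. Thus $c>0$.

Consider the compact set of pairs with $f(b)\ge0$ and $\ell(z)\le0$. If $\Delta=0$ at one of them, then $f(r)=-1$, so $-f\in J(r)$. This gives $f(Ar)>0$ and hence $f(b)<0$, a contradiction. So $\Delta\ge\Delta_0$ on this set, for some $\Delta_0\in(0,1]$.

Choose $\kappa>0$ with $\kappa\|b\|\le\min(\alpha,c\Delta_0/2)$. For every pair with $f(b)\ge0$,
$$f(Nz)+\kappa f(b)=-c\Delta+\kappa f(b)\,(1-\ell(z))\le0.$$
Here we use $\Delta\ge1-\ell(z)$ when $\ell(z)\ge0$, and $\Delta\ge\Delta_0$ otherwise. The symmetry $(z,f)\mapsto(-z,-f)$ then gives
$$f(Nz)\le-\kappa|f(b)|\qquad\text{for all unit } z \text{ and } f\in J(z).$$
When $f(b)=0$ we have $f(Nz)=f(Az)<0$. So $N$ is dissipative. Finally, $Nr=-\kappa b$ and $x^*\in[-r,r]$, so
$$f(N(x-x^*))\le\kappa|f(b)|\,(1-\|x\|).$$
This implies (7). ∎

### 4.2. Proof of Lemma 2

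If $x=y$, then $\phi\in J(x)$ and (6) contradicts dissipativity. So $x^*\ne0$.

Write $\phi_\lambda=(1-\lambda)f+\lambda g$ and $\phi=\phi_{\lambda_0}$. The affine function $\lambda\mapsto\phi_\lambda(Ax)$ is negative at $0$ and positive at $\lambda_0$, so it is positive on $[\lambda_0,1]$. Likewise $\lambda\mapsto\phi_\lambda(Ay)$ is negative at $1$ and positive on $[0,\lambda_0]$. The two functions therefore cross at some $\lambda\in(0,1)$, and their common value is positive:
$$\phi_\lambda(Ax)=\phi_\lambda(Ay)>0.$$
The nonzero vector $Ax^*$ thus lies in the hyperplane $\ker\phi_\lambda$. Choose $B$ of rank $m$ with
$$Ax^*\in\operatorname{range}B\subset\ker\phi_\lambda.$$
Then $x^*$ is a setpoint, and $\phi_\lambda(Ax+Bu)>0$ for every $u$. At the boundary point $x$, (CBF) and (CLF) together would give $\phi_\lambda(Ax+Bu)\le0$. So they have no solution there.

Now let $z(t)$ solve (1) with $z(0)=x$ and any input. Then $\frac{d}{dt}\phi_\lambda(z)=\phi_\lambda(Az)$, which is positive for small $t$. Hence, for small $t>0$,
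$$(1-\lambda)\|z(t)\|+\lambda\|z(t)-x^*\|\ \ge\ \phi_\lambda(z(t))-\lambda g(x^*)\ >\ \phi_\lambda(x)-\lambda g(x^*)=1 .$$
The initial error is $y$. It corresponds to the state $x\in\mathcal S$ for the setpoint $x^*$, and to the state $y\in\mathcal S$ for the setpoint $0$. An error feedback that is safe for both would keep $\|z(t)\|\le1$ and $\|z(t)-x^*\|\le1$, which we have just excluded. By (4), no linear feedback is safe for $x^*$. ∎

### 4.3. Proof of Lemma 3

We use Kakutani's theorem [14]: *if every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the norm comes from an inner product.*

The hypothesis of the lemma passes to subspaces, by Hahn–Banach extension of $f$ and $g$. Since the parallelogram law involves only two vectors, we may assume $n=3$. For unit vectors with $\|x-y\|<\varepsilon$, neither $[x,y]$ nor $[f,g]$ contains zero. We write
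$$\operatorname{arc}(x,y)=\{z/\|z\|:z\in[x,y]\},\qquad\phi_\lambda=(1-\lambda)f+\lambda g.$$

*Step 1: the norm is strictly convex.* Fix $f$ with $\|f\|_*=1$, and let $\Phi=\{z\in\mathcal S:f(z)=1\}$. We must show that $\Phi$ is a single point. We first prove the following.

> (∗) If $x\in\Phi$, $\|y\|=1$, $\|x-y\|<\varepsilon$ and $g\in J(y)$, then $g$ attains its maximum over $\Phi$ at a point of $\Phi\cap\operatorname{arc}(x,y)$.

For $0<\lambda<1$, let $z_\lambda\in\operatorname{arc}(x,y)$ be normed by $\phi_\lambda$. For every $w\in\Phi$,
$$(1-\lambda)f(z_\lambda)+\lambda g(z_\lambda)\ge1-\lambda+\lambda g(w).$$
Hence $g(z_\lambda)\ge g(w)$, and $f(z_\lambda)\to1$ as $\lambda\to0$. Any limit point of $z_\lambda$ as $\lambda\to0$ proves (∗).

Suppose that $\Phi=[x_0,x_1]$ with $d=x_0-x_1\ne0$. Fix $x'\in\Phi\setminus\{x_0\}$ within $\varepsilon/2$ of $x_0$. Let $y\notin\operatorname{span}\Phi$ be a unit vector within $\varepsilon/2$ of $x_0$. Then $\Phi\cap\operatorname{arc}(x,y)=\{x\}$ for $x=x_0$ and for $x=x'$. By (∗), every $g\in J(y)$ has $g(x_0)=g(x')$, so $g(d)=0$. Near $x_0$ and off the plane $\operatorname{span}\Phi$, the norm is therefore constant on segments parallel to $d$. By continuity $\|x_0+td\|=1$ for small $t>0$. This puts $x_0+td$ in $\Phi$, a contradiction.

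Suppose instead that $\Phi$ is two-dimensional. Take an extreme point $x_0$ of $\Phi$ and a relative interior point $x$ close to it. The point $w=2x_0-x$ lies in the plane $\{f=1\}$ but not in $\Phi$, so $\|w\|>1$. Let $y=w/\|w\|$ and $g\in J(y)$. We have $\|x-y\|<\varepsilon$ if $x$ is close enough to $x_0$. Since $g(w)>1\ge\max_\Phi g$, the set
$$\Lambda=\{z:f(z)=1,\ g(z)=\max\nolimits_\Phi g\}$$
is a supporting line of $\Phi$.

For each $x'$ in a small open disc about $x$ in $\Phi$, the segment $[x',w]$ crosses $\Lambda$ exactly once. Since $\Phi\cap\operatorname{arc}(x',y)\subset[x',w]$, statement (∗) puts the crossing point in $\Phi$. These crossing points fill an open interval of $\Lambda$. The one for $x'=x$ is $x_0$, because $x_0$ is the only relative boundary point of $\Phi$ on $[x,w]$. So $x_0$ is not extreme, again a contradiction.

*Step 2: every plane is the range of a projection of norm one.* By strict convexity, each nonzero functional norms exactly one unit vector, and that vector depends continuously on the functional. For $x,y,f,g$ as in the lemma, the unit vector normed by $\phi_\lambda$ therefore moves continuously from $x$ to $y$ within $\operatorname{arc}(x,y)$. Consequently:

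> (∗∗) Every point of $\operatorname{arc}(x,y)$ is normed by an element of $[f,g]$.

Let $\Pi$ be a plane through the origin in which the points of differentiability of the norm on $\mathbb R^3$ are dense. Choose such points $x_1,\dots,x_k$ in cyclic order on the unit circle of $\Pi$. Space them closely enough that $x_i\in\operatorname{arc}(x_{i-1},x_{i+1})$ and $\|x_{i-1}-x_{i+1}\|<\varepsilon$, with indices modulo $k$. Write $J(x_i)=\{f_i\}$.

By (∗∗), $f_i$ is a nonnegative combination of $f_{i-1}$ and $f_{i+1}$. The coefficient of $f_{i+1}$ is nonzero, because strict convexity gives $f_i\ne f_{i-1}$. By induction all the $f_i$ lie in $W=\operatorname{span}(f_1,f_2)$. By (∗∗) again, every nonzero point of $\Pi$ is normed by a nonzero element of $W$. If $v$ is a unit vector annihilated by $W$, it follows that
$$\|z+tv\|\ge\|z\|\qquad\text{for all } z\in\Pi,\ t\in\mathbb R. \tag{8}$$

The norm is differentiable outside a cone of measure zero, so by Fubini's theorem almost every plane is of the kind just treated. Condition (8) is closed in $(\Pi,v)$. By compactness, every plane $\Pi$ therefore has a unit vector $v$ satisfying (8). Condition (8) forces $v\notin\Pi$ and says that the projection onto $\Pi$ along $v$ has norm one. Kakutani's theorem completes the proof. ∎

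## 5. Proof of Theorem 2

Fix a phasor norm. To $f\in J(x)$ we associate the complex-linear functional $F(w)=f(w)-jf(jw)$. It satisfies
$$\operatorname{Re}F=f,\qquad|F(w)|\le\|w\|,\qquad F(x)=\|x\|.$$
We associate $G$ to $g\in J(y)$ in the same way. For the matrix (3),
$$L\,f(Aw)=-R\operatorname{Re}F(w)+X\operatorname{Im}F(w). \tag{9}$$
Taking $w=x$ shows that $A$ is dissipative. Note also that $X/R\le\gamma$ is equivalent to $X|Z|\le R^2$.

**Lemma 4 (Two leading phases).** *Let $0<\varepsilon<1$. If the unit ball of a phasor norm is not an ellipsoid, there are unit vectors $x,y$ with $\|x-y\|<\varepsilon$, and $f\in J(x)$, $g\in J(y)$, such that $\operatorname{Im}F(y)>0$ and $\operatorname{Im}G(x)>0$.*

In words, each of two nearby currents leads the other in phase. For an inner product this is impossible, because then $G(x)=\overline{F(y)}$. We prove the theorem first and the lemma afterwards.

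*Part (a).* Let $x\in\mathcal S$, $y=x-x^*$, $s=\|x\|$ and $d=\|y\|$. If $s=0$ take $u=0$, and if $d=0$ take $u=u^*$. In both cases $\dot x=0$. Otherwise take
$$u=\tau u^*,\qquad\tau=\frac{|Z|s}{|Z|s+Rd},$$
so that $\dot x=(1-\tau)Ax+\tau Ay$. For every $g\in J(y)$,
$$L\,g(\dot x)\le(1-\tau)|Z|s-\tau Rd=0,$$
which is (CLF). For every $f\in J(x)$ we have $\operatorname{Re}F(y)=s-f(x^*)\ge s-1$ and $\operatorname{Im}F(y)\le d$. By (9),
$$
\begin{aligned}
L\,f(\dot x)&\le-(1-\tau)Rs+\tau Xd+\tau R(1-s)\\
&=\frac{(X|Z|-R^2)\,sd}{|Z|s+Rd}+\tau R(1-s)\ \le\ R(1-s).
\end{aligned}
$$
Since $2s(1-s)\le1-s^2$ and $\alpha\ge R/L$, (CBF) holds.

*Part (b).* The system is $L\dot x_k=-Zx_k+jEu$ for $k=1,2$. After rotating both currents by a common phase and rescaling the input, it becomes
$$L\dot x_k=-Z(x_k-\tau),\qquad k=1,2,\quad\tau\in\mathbb R. \tag{10}$$
Its setpoints are $(\rho,\rho)$ with $-1\le\rho\le1$. By symmetry we may take $x^*=(1,1)$. Let $\theta=\arg Z$, and for small $\psi>0$ consider the state
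$$x=(e^{j\psi},\ 1-\psi e^{j\theta}).$$
Here $|x_2|<|x_1|=1$ and $|x_1-1|<|x_2-1|$. So (CBF) involves only the first inverter and (CLF) only the second. They read, respectively,
$$\tau\le\frac{\cos\theta}{\cos(\theta-\psi)}=1-\psi\tan\theta+O(\psi^2),\qquad\tau\ge1-\psi\cos\theta. \tag{11}$$
These are incompatible for small $\psi$ when $\tan\theta>\cos\theta$, that is, when $X|Z|>R^2$.

*Part (c).* We may assume $\varepsilon<1$. Take $x,y,f,g$ from Lemma 4, and let $\phi=(f+g)/2$. By (9),
$$2L\,\phi(Ax)\ge-2R+X\operatorname{Im}G(x),\qquad2L\,\phi(Ay)\ge-2R+X\operatorname{Im}F(y).$$
Both are positive for all large $X/R$, and Lemma 2 applies with $m=1$. ∎

### 5.1. Proof of Lemma 4

Suppose there is no such pair. We show that the parallelogram law holds.

First, for unit vectors with $\|x-y\|<\varepsilon/3$, and any $f\in J(x)$ and $g\in J(y)$, we claim that
$$\operatorname{Im}[F(y)G(x)]\le0. \tag{12}$$
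Both factors lie within $\varepsilon/3$ of $1$, so their arguments are at most $\arcsin(\varepsilon/3)$ in absolute value. If (12) fails, the two arguments have a positive sum. Replace $y$ by $e^{j\psi}y$ and $G$ by $e^{-j\psi}G$, where $\psi=\frac12(\arg G(x)-\arg F(y))$. The two arguments then become equal and positive. Moreover $\|x-e^{j\psi}y\|<\varepsilon/3+\arcsin(\varepsilon/3)<\varepsilon$. This is a pair of the excluded kind, which proves (12).

Fix vectors $a,b$ that are linearly independent over $\mathbb C$. For $s=s_1+js_2\in\mathbb C$, define
$$H(s)=\|a+sb\|^2,\qquad q=\frac{\partial H}{H},\qquad\partial=\tfrac12(\partial_1-j\partial_2).$$
The function $H$ is positive and locally Lipschitz, so $q$ is defined almost everywhere and is locally bounded. If $H$ is differentiable at $s$, then every $F$ associated with $a+sb$ satisfies $F(b)=q(s)\|a+sb\|$. Hence
$$F(a+tb)=\|a+sb\|\,\big(1+q(s)(t-s)\big).$$
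Apply (12) to the normalizations of $a+sb$ and $a+tb$, where $t=s+\eta d$ and $|d|=1$. For small $\eta>0$ and almost every $s$ in a given compact set, we obtain
$$\operatorname{Im}\big[(1+\eta d\,q(s))(1-\eta d\,q(s+\eta d))\big]\le0.$$
Equivalently,
$$\operatorname{Im}\Big[d\,\frac{q(s+\eta d)-q(s)}{\eta}+d^2q(s)\,q(s+\eta d)\Big]\ge0.$$

Let $\eta\to0$. The difference quotient converges to $d\,\partial q+\bar d\,\bar\partial q$ as a distribution, and $q(s)q(s+\eta d)$ converges to $q^2$ locally in $L^1$. The distribution $\bar\partial q=\frac14(\partial_1^2+\partial_2^2)\log H$ is real. Therefore
$$\operatorname{Im}\big[d^2(\partial q+q^2)\big]\ge0$$
as a distribution. Taking $d^2=\pm1$ and $d^2=\pm j$ gives $\partial q+q^2=0$.

In particular $\partial q$ is locally bounded. The product rule therefore applies to $Hq$, as one sees by mollifying $H$, and gives
$$\partial^2H=\partial(Hq)=H(q^2+\partial q)=0.$$
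Since $H$ is real, this means $\partial_1^2H=\partial_2^2H$ and $\partial_1\partial_2H=0$. All third derivatives of $H$ then vanish, so $H(s)$ equals $c|s|^2$ plus a real affine function. Letting $|s|\to\infty$ shows that $c=\|b\|^2$. Thus
$$\|a+b\|^2+\|a-b\|^2=H(1)+H(-1)=2\|a\|^2+2\|b\|^2.$$
The same identity is immediate when $a$ and $b$ are dependent over $\mathbb C$. So $\mathcal S$ is an ellipsoid. ∎

## 6. Results for Two Inverters

We now apply these ideas to two arrangements of the inverter of [2], with the limit $\max(|x_1|,|x_2|)\le1$. Each inverter alone has a linear feedback that is safe up to its full current limit.

### 6.1. A common angle input

When the two inverters share one input, error feedback gives no larger symmetric range of safe setpoints than a constant input does.

**Proposition 2.** *For system (10) and $0<\rho\le1$, the following are equivalent:*

*(i) $\rho\le R/|Z|$.*

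*(ii) The constant input $\tau=\rho$ is safe for $(\rho,\rho)$.*

*(iii) Some linear feedback is safe for $(\rho,\rho)$.*

*(iv) Some error feedback is safe for all setpoints of norm at most $\rho$.*

*Proof.* If (i) holds and $\tau=\rho$, then $L\operatorname{Re}(\bar x_k\dot x_k)\le-R+|Z|\rho\le0$ whenever $|x_k|=1$. This gives (ii). Taking $K=0$ shows that (ii) implies (iii), and (4) shows that (iii) implies (iv).

Suppose (iv) holds and (i) fails. After decreasing $\rho$ if necessary, we have $R/|Z|<\rho<1$. Let $\sigma=\sqrt{1-\rho^2}$, and let
$$D=\{w\in\mathbb C:|w+\rho|\le1,\ |w-\rho|\le1\}.$$
Start from the error $(j\sigma,-j\sigma)\in D\times D$. Safety for both setpoints $\pm(\rho,\rho)$ keeps the error in $D\times D$. Since $D$ is convex and symmetric, $w=(\tilde x_1-\tilde x_2)/2$ stays in $D$. But $L\dot w=-Zw$ for every input, and $w(0)=j\sigma$. At $t=0$ we have $|w+\rho|=1$ and
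$$\frac L2\,\frac{d}{dt}|w+\rho|^2=\sigma(X\rho-R\sigma)>0.$$
So $w$ leaves $D$, a contradiction. ∎

The parameters in [2] are $R=1.3\ \Omega$, $L=3.5$ mH and a frequency of 60 Hz, which give $X/R\approx1.01>\gamma$. With $\psi=0.1$, the constraints (11) become approximately $\tau\le0.912$ and $\tau\ge0.930$. The bound in Proposition 2 is about 70% of the current limit. At $X/R=10$ it is below 10%.

### 6.2. Separate angle inputs and a shared line

In (10) the difference of the two currents is uncontrollable. Linear feedback can also fail when each inverter has its own input. Let both inverters feed the grid through a line with resistance $R_g\ge0$ and inductance $L_g\ge0$. The small-angle model is
$$\mathbf L\dot x=-(\mathbf R+j\omega\mathbf L)x+jEu,\qquad u\in\mathbb R^2,$$
where $\mathbf L=LI+L_g\mathbf 1\mathbf 1^\top$ and $\mathbf R=RI+R_g\mathbf 1\mathbf 1^\top$. Thus $A=-M-j\omega I$ with $M=\mathbf L^{-1}\mathbf R$. The diagonal entries of $M$ are $(a_++a_-)/2$ and its off-diagonal entries are $(a_+-a_-)/2$, where
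$$a_-=\frac RL,\qquad a_+=\frac{R+2R_g}{L+2L_g}.$$
Since $M$ is strictly diagonally dominant with positive diagonal, $A$ is dissipative. The system is controllable because $\omega\neq0$. Its equilibria are the vectors $v+jMv/\omega$ with $v\in\mathbb R^2$. Scaling $v=(1,0)$ gives a setpoint of the kind considered next.

**Proposition 3.** *Let $x^*$ be a setpoint with $|x_1^*|=1>|x_2^*|$. Some linear feedback is safe for $x^*$ if and only if $R_gL=RL_g$.*

*Proof.* If $R_gL=RL_g$, then $M=(R/L)I$. In terms of the input $\mathbf L^{-1}u$, the system splits into two single inverters, and Theorem 1 applies to each.

Otherwise $M_{12}\neq0$. By (4), a linear feedback that is safe for $x^*$ is also safe for $-x^*$. Start from the error $(0,s)$, where $0<s\le1-|x_2^*|$. The two bounds $|\tilde x_1\pm x_1^*|\le1$ then force $\tilde x_1\equiv0$. The input does not enter the real part of the dynamics, so at $t=0$ we have $\frac{d}{dt}\operatorname{Re}\tilde x_1=-M_{12}s\ne0$. This is a contradiction. ∎

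## 7. Conclusions

For barrier and Lyapunov functions given by norms, matching shapes are necessary for feasibility over all dissipative linear systems. They are sufficient exactly in dimension at most two and for ellipsoids. The single inverter of [2] meets both of these conditions, while two separately limited inverters meet neither. For identical *RL* branches and $\alpha\ge R/L$, the guarantee holds for all phasor norms exactly up to $X/R=\gamma$. We have not treated asymmetric safe sets, input limits, or the dynamics without the small-angle approximation.
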